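\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{cite}

\renewcommand{\vec}[1]{{\bm{#1}}}
\newcommand{\Tg}{\mathcal{T}_{\vec{\gamma}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof That the Sorted Codeword Maximizes the Interval Bound
of the Finite-Precision CCDM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant-composition distribution matcher (CCDM) turns data bits into
codewords that all have the same symbol counts. When it is realized by
arithmetic coding with finite precision, rounding can widen the intervals
assigned to the codewords. Pikus, Xu, and Kramer bounded the width of each
interval and showed that the bound is largest for the codeword that lists the
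symbols in runs, from the rarest to the most frequent. In this work we prove
their theorem with one induction and one identity for interchanging two
adjacent symbols. The proof treats all alphabet sizes at once. It also does
without the condition $2^w\ge n$ on the precision $w$ and the codeword length
$n$, which the original proof uses.
\end{abstract}

\section{Introduction}
A distribution matcher (DM) is an invertible encoder that converts uniformly
distributed bits into symbols with prescribed statistics. It is the component
that shapes the channel input in probabilistic amplitude shaping
\cite{Boecherer2015}. The constant-composition distribution matcher (CCDM)
\cite{Schulte2015} fixes how often each symbol occurs in a codeword and selects
the codeword by arithmetic coding (AC).

A practical CCDM works with finite-precision arithmetic (FPA). Rounding can
then widen a codeword's interval so that two inputs fall into it, and the input
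must be shortened to rule this out. Ramabadran \cite{Ramabadran1990} analyzed
this effect for binary codewords. Pikus, Xu, and Kramer \cite{Pikus2019}
extended his scheme to arbitrary alphabets and bounded the width of every
interval; see also the dissertation \cite{PikusThesis}. Their main result
\cite[Theorem~1]{Pikus2019} identifies a codeword with the largest bound, and
thereby gives an explicit safe input length. Its proof uses three lemmas and
passes through a weighted binary version of the problem. The later works
\cite{Gultekin2022,Ryabko} study other finite-precision schemes and do not
address this maximization.

In this work, we prove the theorem of \cite{Pikus2019} directly. We sort all
but the first symbol of a codeword by induction, and then move the first symbol
to its place. Each step of this move increases the bound, because the
second-order terms of a two-factor product cancel. The argument is valid for
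every finite alphabet, every composition, and every precision. The idea of
fixing the first symbol and sorting the rest occurs in the binary lemma of
\cite{Pikus2019}, and interchanging neighbors is a classical device in
scheduling \cite{Smith1956}. Our contribution is to combine the two on the full
alphabet, where they replace all three lemmas.

Sec.~\ref{s:ccdm} recalls the CCDM, and Sec.~\ref{s:fpa} derives the bound on
the FPA intervals. Both follow \cite{Pikus2019} and serve to make the paper
self-contained. Sec.~\ref{s:main} states the theorem, and Sec.~\ref{s:disc}
gives an example and compares the two proofs. The Appendix contains the
complete new proof.

Bold letters stand for sequences over the alphabet
$\mathcal{A}=\{a_1,\dotsc,a_m\}$, and juxtaposition stands for concatenation.
We write $\vec{c}_i^j=[c_i,\dotsc,c_j]$ for a subsequence, $l(\vec{c})$ for the
length of $\vec{c}$, and $n_a(\vec{c})$ for the number of times that $a$ occurs
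in $\vec{c}$. The empty sequence is $\lambda$.

\section{Constant-Composition Distribution Matching}\label{s:ccdm}
\begin{definition}[Composition]
The composition of a sequence $\vec{c}$ is the vector
$[n_{a_1}(\vec{c}),\dotsc,n_{a_m}(\vec{c})]$. For a vector
$\vec{\gamma}=[n_{a_1},\dotsc,n_{a_m}]$ of non-negative integers with sum $n$,
the set of all sequences with composition $\vec{\gamma}$ is denoted by $\Tg$.
\end{definition}

The CCDM uses the uniform distribution on $\Tg$ as its AC model. After a prefix
$\vec{s}$ with $l(\vec{s})<n$, the symbol $a$ has the branching probability
\begin{equation}
P(a|\vec{s})=\frac{n_a-n_a(\vec{s})}{n-l(\vec{s})}.
\end{equation}
Along a codeword $\vec{c}\in\Tg$ this reads
\begin{equation}\label{eq:branch}
P(c_i|\vec{c}_1^{i-1})=\frac{n_{c_i}(\vec{c}_i^n)}{n+1-i},
\qquad i=1,\dotsc,n.
\end{equation}
The product of these $n$ probabilities is $(\prod_a n_a!)/n!=1/|\Tg|$.

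AC partitions $[0,1)$ into half-open intervals $I(\vec{c})$, $\vec{c}\in\Tg$.
A $k$-bit input is read as an integer $u\in\{0,\dotsc,2^k-1\}$ and is mapped to
the codeword whose interval contains $u2^{-k}$. The map is one-to-one whenever
no interval is wider than $2^{-k}$.

\section{Bounding the Finite-Precision Intervals}\label{s:fpa}
The FPA CCDM of \cite{Pikus2019} has an integer precision parameter $w\ge0$ and
starts from $I(\lambda)=[0,1)$. The width of a non-empty interval $I(\vec{s})$
is stored as $y(\vec{s})=\hat{y}\mu$, where $\mu$ is a power of two and
$\hat{y}$ is an integer with $2^w\le\hat{y}<2^{w+1}$. The interval is cut at
the offsets
\begin{equation}\label{eq:cuts}
\mu\left\lfloor \hat{y}\sum_{h=1}^{j}P(a_h|\vec{s})+\frac12\right\rfloor,
\qquad j=0,\dotsc,m,
\end{equation}
from its left end, and the $j$-th piece is $I(\vec{s}a_j)$. The width of a
non-empty piece is returned to the stored form by halving $\mu$ as often as
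necessary. If a piece is empty, then all extensions of its prefix receive the
empty interval. This happens in particular for symbols of probability zero, so
the intervals of the codewords in $\Tg$ partition $[0,1)$.

Rounding increases the distance between two consecutive offsets by at most
$\mu$, and $\mu\le2^{-w}y(\vec{s})$. Therefore
\begin{equation}
y(\vec{s}a)\le y(\vec{s})\left(P(a|\vec{s})+2^{-w}\right).
\end{equation}
Applying this to each symbol of $\vec{c}\in\Tg$ gives
\begin{equation}\label{eq:bound}
y(\vec{c})\le\frac{1}{|\Tg|}\prod_{i=1}^{n}
\left(1+\frac{2^{-w}}{P(c_i|\vec{c}_1^{i-1})}\right),
\end{equation}
which is the bound \cite[(28)]{Pikus2019} for the CCDM. The rate-loss is
defined in \cite[(34)]{Pikus2019} as
\begin{equation}\label{eq:loss}
\Delta k=\max_{\vec{c}\in\Tg}\;\sum_{i=1}^{n}\log_2
\left(1+\frac{2^{-w}}{P(c_i|\vec{c}_1^{i-1})}\right).
\end{equation}

\section{The Codeword With the Largest Bound}\label{s:main}
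By \eqref{eq:branch}, each factor in \eqref{eq:bound} can be read off from a
suffix of the codeword, with no reference to $\vec{\gamma}$.

\begin{definition}[Dilation factor]
Fix a real number $\delta>0$. For a sequence $\vec{c}$ of any length $n$, let
\begin{equation}\label{eq:D}
D(\vec{c})=\prod_{i=1}^{n}
\left(1+\delta\,\frac{n+1-i}{n_{c_i}(\vec{c}_i^n)}\right),
\qquad D(\lambda)=1.
\end{equation}
\end{definition}

For $\delta=2^{-w}$, the right-hand side of \eqref{eq:bound} equals
$D(\vec{c})/|\Tg|$. Renaming the symbols does not change $D$, so any
composition may be put in the order assumed below. The following statement is
\cite[Theorem~1]{Pikus2019}, with no restriction on $\delta$.

\begin{theorem}[Largest interval bound for the FPA CCDM]\label{t:main}
Let $\vec{\gamma}=[n_{a_1},\dotsc,n_{a_m}]$ satisfy
$n_{a_1}\le\dotsb\le n_{a_m}$, and let
\begin{equation}\label{eq:z}
\vec{z}=[\underbrace{a_1\dotsc a_1}_{n_{a_1}}\,
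\underbrace{a_2\dotsc a_2}_{n_{a_2}}\dotsc
\underbrace{a_m\dotsc a_m}_{n_{a_m}}]
\end{equation}
be the sorted codeword. For every $\delta>0$,
\begin{equation}\label{eq:main}
D(\vec{c})\le D(\vec{z})\quad\text{for all }\vec{c}\in\Tg.
\end{equation}
In particular, for every $w$, the codeword $\vec{z}$ has the largest upper
bound \eqref{eq:bound} on the interval width, and
\begin{equation}\label{eq:formula}
\Delta k=\sum_{i=1}^{n}\log_2
\left(1+\frac{2^{-w}}{P(z_i|\vec{z}_1^{i-1})}\right).
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

As in \cite{Pikus2019}, the theorem compares the bounds \eqref{eq:bound}, not
the rounded widths themselves. The general form of \cite[(28)]{Pikus2019} also
allows a model error $\epsilon\ge0$. That form is covered by taking
$\delta=\epsilon+2^{-w}$.

\begin{corollary}[Safe input length]\label{c:safe}
Let $\vec{\gamma}$ be as in Theorem~\ref{t:main}, and let $\Delta k$ be given
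by \eqref{eq:formula}. For any $w\ge0$, the FPA CCDM of Sec.~\ref{s:fpa} is
one-to-one for every integer $k$ with $0\le k\le\log_2|\Tg|-\Delta k$.
\end{corollary}
\begin{proof}
By \eqref{eq:bound} and Theorem~\ref{t:main}, every interval has width at most
$2^{\Delta k}/|\Tg|\le2^{-k}$. A half-open interval of this width contains at
most one of the points $u2^{-k}$.
\end{proof}

\section{Discussion}\label{s:disc}
\subsection{The Induction Step on an Example}
Take $\mathcal{A}=\{1,2,3\}$, $\vec{\gamma}=[1,2,2]$, and $\delta=1$. The proof
transforms the codeword $[32123]$ as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Operation & Codeword & $D$\\
\hline
Start & $[32123]$ & $252$\\
Exchange the names $2$ and $3$ & $[23132]$ & $252$\\
Sort all but the first symbol & $[21233]$ & $280$\\
Move the first symbol to its place & $[12233]$ & $288$\\
\hline
\end{tabular}
\end{center}
The renaming ensures that the last four symbols have the non-decreasing
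composition $[1,1,2]$, so that the induction hypothesis applies to them.

\subsection{Comparison With the Original Proof}
Lemma~1 of \cite{Pikus2019} collects subadditivity properties of
$\log_2(1+\delta x)$. Lemma~2 solves the binary problem with the numerators
$n+1-i$ replaced by arbitrary decreasing weights. Lemma~3 then shows that a
greedy codeword is optimal for any alphabet. The proofs of Lemmas~2 and~3 are
omitted from the printed paper, but they are present in its arXiv source file,
and we compare with those.\footnote{We did not have access to the full text of
\cite{PikusThesis}.} The first is an induction that leaves two candidates,
whose costs are compared by a telescoping sum, subadditivity, and a termwise
estimate that requires $\delta$ to be small. The second argues by contradiction
and re-sorts a subsequence formed by two of the symbols.

In the Appendix, the exact identity \eqref{eq:swap} takes the place of all
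these estimates. There is no weighted problem, no binary case, and no reduction
to it. The condition $2^w\ge n$ disappears as well. It is imposed in
\cite{Pikus2019} to keep intervals from vanishing and is then used in the
proof, but Theorem~\ref{t:main} and Corollary~\ref{c:safe} do not depend on it.
This is relevant at low precision: the numerical study in
\cite[Sec.~VII-B]{Pikus2019} has $w$ as small as $6$ and $n$ as large
as $10^4$.

\section{Conclusions}
The sorted codeword maximizes the interval bound of the FPA CCDM for a local
reason. Of two adjacent symbols, the one with fewer remaining copies should
come first. An induction in the manner of insertion sort turns this rule into
the theorem of Pikus, Xu, and Kramer, for every composition and every
precision.

\appendices
\section{Proof of Theorem~\ref{t:main}}
The factor of \eqref{eq:D} at a given position depends only on the symbol at
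that position and on the composition of the suffix that starts there.

\begin{lemma}[Adjacent interchange]\label{l:swap}
Let $a,b$ be symbols and let $\vec{p},\vec{s}$ be sequences. If the suffix
$ab\vec{s}$ contains more copies of $a$ than of $b$, then
$D(\vec{p}\,ab\,\vec{s})<D(\vec{p}\,ba\,\vec{s})$.
\end{lemma}
\begin{proof}
Let $ab\vec{s}$ have length $t$ and contain $r$ copies of $a$ and $q<r$ copies
of $b$. The interchange affects only the factors at the two interchanged
positions. Their product grows by
\begin{multline}\label{eq:swap}
\Bigl(1+\delta\frac{t}{q}\Bigr)\Bigl(1+\delta\frac{t-1}{r}\Bigr)
-\Bigl(1+\delta\frac{t}{r}\Bigr)\Bigl(1+\delta\frac{t-1}{q}\Bigr)\\
=\delta\Bigl(\frac1q-\frac1r\Bigr)>0,
\end{multline}
and all other factors are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We prove \eqref{eq:main} for all non-decreasing compositions, with zero entries
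allowed, by induction on $n$. The case $n=0$ is trivial.

Let $\vec{c}=a_j\vec{s}\in\Tg$. Exchanging the names of two symbols with equal
counts preserves both $\Tg$ and $D$. We may therefore assume that $a_j$ is the
first symbol of the alphabet with its count, i.e.,
\begin{equation}\label{eq:first}
n_{a_h}<n_{a_j}\quad\text{for all }h<j.
\end{equation}
The composition of $\vec{s}$ is $\vec{\gamma}$ with the $j$-th entry lowered by
one, and by \eqref{eq:first} it is still non-decreasing. If $\vec{s}^*$ denotes
$\vec{s}$ in sorted order, then $D(\vec{s})\le D(\vec{s}^*)$ by induction.
Sorting $\vec{s}$ does not change the first factor of $D(a_j\vec{s})$, so
$D(\vec{c})\le D(a_j\vec{s}^*)$.

Now move the leading $a_j$ of $a_j\vec{s}^*$ to the right, one position at a
time, past all symbols $a_h$ with $h<j$. The result is $\vec{z}$. Before each
step, the suffix that starts at the moving symbol contains all $n_{a_j}$ copies
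of $a_j$ and at most $n_{a_h}<n_{a_j}$ copies of its right neighbor $a_h$. By
Lemma~\ref{l:swap}, each step increases $D$. Hence
$D(\vec{c})\le D(a_j\vec{s}^*)\le D(\vec{z})$, which is \eqref{eq:main}.

For $\delta=2^{-w}$, the bound \eqref{eq:bound} is $D(\vec{c})/|\Tg|$ and the
sum in \eqref{eq:loss} is $\log_2D(\vec{c})$. Both are thus maximized by
$\vec{z}$, which gives \eqref{eq:formula}.
\end{proof}

\end{document}
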